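\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{An elementary proof of the consistency of\\ MAD-type support vector machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The scale of a conditional distribution can be estimated by fitting one support vector machine (SVM) to the data and a second one to the absolute residuals of the first. Hable and Christmann proved that this procedure is risk consistent for the median absolute deviation (MAD), up to a smoothing parameter $\varepsilon$. We give a short, self-contained proof of their theorem, based on replacing a single observation. It needs no population SVMs, no representer theorem and no concentration inequality. The same argument covers the unsmoothed case $\varepsilon=0$ and weakens the condition $\lambda_{1,n}^2\lambda_{2,n}^2n\to\infty$ on the regularization parameters to $\lambda_{1,n}\lambda_{2,n}n\to\infty$.
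\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an input $X$ and a real output $Y$ with unknown joint distribution $\P$. Robust measures of the location and the scale of $Y$ given $X=x$ are the \emph{median function} and the \emph{MAD function},
\[
f^*(x)=\operatorname{median}(Y\mid X=x),\qquad
g^*(x)=\operatorname{median}\big(|Y-f^*(x)|\,\big|\,X=x\big).
\]
An SVM minimizes an empirical risk plus a multiple of the squared norm in a reproducing kernel Hilbert space (RKHS); see \cite{SC08}. With the loss $\frac12|y-t|$, which is the $0.5$-pinball loss, it estimates $f^*$. To estimate $g^*$, Hable and Christmann \cite{HC11,HC14} train a second SVM on the absolute residuals of the first and call the result a \emph{MAD-type SVM}. Their main theorem \cite[Thm.\ 2.2]{HC11} states that its risk is asymptotically optimal, up to the amount $\varepsilon$ by which the loss of the second stage is smoothed. The difficulty is that each residual depends on the whole sample, so the second SVM is not trained on independent data.

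The purpose of this paper is to prove that theorem by a simpler route. Suppose that one observation is replaced. The first SVM then moves very little, so all other residuals move very little, and so the second SVM moves very little as well. It follows that, for both stages, expected losses at a training point and at a new point are almost equal. The inequalities which define the two SVMs thus become risk bounds when we take expectations.

The underlying principle is known as algorithmic stability. The stability of a single SVM and the exchange of a training point with a new point are taken from Bousquet and Elisseeff \cite{BE02} and Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS10}. Stability has also been used for other two-stage methods: see \cite[Sec.\ 4.3]{CMR12} for ridge regression with a learned kernel, \cite{CSA22} for semiparametric inference without sample splitting, and \cite{EIT22} for kernel regression after dimension reduction. For nondifferentiable losses, \cite{KC22} bounds the change of an SVM by the total variation distance between the underlying measures. That distance need not be small here, because all residuals may change. We also need the fact that a small excess pinball risk forces $L_1$-closeness to the median. It is due to \cite[Lem.\ 3.1]{HC11} and was extended to other losses in \cite{K23}; see \cite{SC11} for rates under additional assumptions. We prove it directly, in a form which can be averaged over the sample.

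Section \ref{sec:results} states the theorem and compares the argument with the original one. Section \ref{sec:proofs} contains two short lemmas and the proof of the theorem.

\section{Main results}\label{sec:results}

We work in the setting of \cite{HC11}, except that denseness is only required for the distribution $\P_\cX$ of $X$.

\begin{Assumption}\label{ass}
$\cX$ is a complete separable metric space, $\cY\subset\R$ is closed, and $\P$ is a Borel probability measure on $\cX\times\cY$. For $j=1,2$, the space $H_j$ is the RKHS of a bounded continuous kernel $k_j$ on $\cX$ and is dense in $L_1(\P_\cX)$.
\end{Assumption}

The sample $D=((X_1,Y_1),\dots,(X_n,Y_n))$ is i.i.d.\ with distribution $\P$. We write $\|\cdot\|_1$ for the norm of $L_1(\P_\cX)$ and $\mathcal L_0(\cX)$ for the measurable real functions on $\cX$. With $\kappa^2:=\max_j\sup_x k_j(x,x)$, the reproducing property gives
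\begin{equation}\label{sup}
\|h\|_\infty\le\kappa\|h\|_{H_j}\qquad\text{for all }h\in H_j.
\end{equation}

\subsection{MAD-type estimation}

The $0.5$-pinball loss and its smoothed versions are
\[
L_0(y,t)=\tfrac12|y-t|,\qquad
L_\varepsilon(y,t)=\varepsilon\log\cosh\frac{y-t}{2\varepsilon}\quad(\varepsilon>0).
\]
In \cite{HC11}, the same function $L_\varepsilon$ is written as $\frac12(y-t)-\varepsilon\log\big(2\Lambda(\frac{y-t}{\varepsilon})\big)$ with $\Lambda(r)=1/(1+e^{-r})$. For every $\varepsilon\ge0$, the loss $L_\varepsilon$ is nonnegative, convex in $t$, increasing in $|y-t|$, and $\frac12$-Lipschitz in each argument, and
\begin{equation}\label{sandwich}
L_\varepsilon\le L_0\le L_\varepsilon+\varepsilon .
\end{equation}
For $\varepsilon>0$ this follows from $(\log\cosh)'=\tanh$ and $\frac12e^{|r|}\le\cosh r\le e^{|r|}$.

Given $\lambda_{1,n},\lambda_{2,n}>0$, the two stages are
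\begin{align}
f_{D}&=\argmin_{u\in H_1}\ \frac1n\sum_{i=1}^nL_0\big(Y_i,u(X_i)\big)+\lambda_{1,n}\|u\|_{H_1}^2,\label{stage1}\\
\tilde g_{D}&=\argmin_{v\in H_2}\ \frac1n\sum_{i=1}^nL_\varepsilon\big(|Y_i-f_{D}(X_i)|,v(X_i)\big)+\lambda_{2,n}\|v\|_{H_2}^2,\label{stage2}
\end{align}
and the MAD-type SVM is $g_{D}=\max\{\tilde g_{D},0\}$. Both minimizers exist and are unique, since the objectives are continuous, strictly convex and coercive. For measurable $f,g$ put
\[
\cR_\varepsilon(f,g)=\int L_\varepsilon\big(|y-f(x)|,g(x)\big)\,\P(d(x,y)),
\qquad
\cR_\varepsilon^*=\inf_{g\in\mathcal L_0(\cX)}\cR_\varepsilon(f^*,g).
\]

\begin{Theorem}\label{main}
Let Assumption \ref{ass} hold, let $\Ex|Y|<\infty$, and let the median function $f^*$ be $\P_\cX$-almost surely unique. Fix $\varepsilon\ge0$ and suppose that
\begin{equation}\label{lambda}
\lambda_{1,n}\to0,\qquad\lambda_{2,n}\to0,\qquad\lambda_{1,n}\lambda_{2,n}n\to\infty .
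\end{equation}
Then, as $n\to\infty$,
\[
\cR_0^*+\varepsilon\;\ge\;\cR_0(f^*,g_{D})+o_\P(1)\;=\;\cR_0(f_{D},g_{D})+o_\P(1).
\]
\end{Theorem}

\noindent\textbf{Remarks:}
(i) Theorem 2.2 of \cite{HC11} is this statement for $\varepsilon>0$, with $\lambda_{1,n}^2\lambda_{2,n}^2n\to\infty$ as the third condition in \eqref{lambda}. That condition implies ours, because eventually $\lambda_{1,n}\lambda_{2,n}\le1$. As in \cite{HC11}, the MAD function need not be unique.
(ii) For $\lambda_{1,n}=\lambda_{2,n}=n^{-a}$, the admissible range grows from $0<a<\frac14$ to $0<a<\frac12$.
(iii) The choice $\varepsilon=0$ gives exact risk consistency, with the ordinary pinball loss in both stages.

\subsection{Comparison with the original proof}

The only earlier proof known to us is that of Hable and Christmann. We compare with the preprint \cite{HC11}, since we have not seen the text of the journal version \cite{HC14}.

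That proof introduces three auxiliary SVMs which depend on $\P$ and splits the excess risk into four terms. The two random terms are bounded by three applications of a general representer theorem, two applications of Hoeffding's inequality in Hilbert space, and the Lipschitz continuity of the derivative of $L_\varepsilon$. The rest of the proof uses uniform integrability, a semicontinuity argument, and calibration, approximation and consistency results from \cite[Cor.\ 3.62, Thms.\ 5.31 and 9.7]{SC08}.

The proof below uses none of these tools and imports no result on SVMs. The saving comes from the choice of comparison. In \cite{HC11}, $f_D$ is compared with its population version, and the distance is $O_\P(1/(\lambda_{1,n}\sqrt n))$. We compare $f_D$ with the SVM of a neighbouring sample. This distance is $O(1/(\lambda_{1,n}n))$ for \emph{every} sample, and one convexity inequality, Lemma \ref{stab}, handles both stages.

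\section{Proofs}\label{sec:proofs}

\subsection{$L_1$ distance to the median function}

We use the classical fact that the medians of a distribution $\mathrm Q$ on $\R$ with finite mean are exactly the minimizers of $t\mapsto\int|y-t|\,\mathrm Q(dy)$.

\begin{Lemma}\label{cal}
Let $\Ex|Y|<\infty$ and let $f^*$ be $\P_\cX$-almost surely unique. Then $f^*\in L_1(\P_\cX)$, and for every $\eta>0$ there is a constant $c$ such that all $f\in L_1(\P_\cX)$ satisfy
\[
\|f-f^*\|_1\le\eta+c\,\cE(f),\qquad\text{where}\quad
\cE(f):=\int\big(|y-f(x)|-|y-f^*(x)|\big)\,\P(d(x,y))\ge0 .
\]
\end{Lemma}

\begin{proof}
The function $r(x):=\int|y-f^*(x)|\,\P(dy|x)$ is at most $\int|y|\,\P(dy|x)$. Hence $r$ is integrable, and by the triangle inequality so is $f^*$. For almost every $x$, the function
\[
\psi_x(t):=\int|y-f^*(x)-t|\,\P(dy|x)-r(x)
\]
is convex, vanishes at $0$, is positive elsewhere, and is at least $|t|-2r(x)$. Thus, for $c=1,2,\dots$,
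\[
\varphi_c(x):=\sup_{t\in\R}\big(|t|-c\,\psi_x(t)\big)\;\in\;[0,2r(x)].
\]
The supremum may be taken over rational $t$, so $\varphi_c$ is measurable. Given $s>0$, convexity yields $\psi_x(t)\ge m|t|$ for $|t|\ge s$, where $m=\min\{\psi_x(s),\psi_x(-s)\}/s>0$. So $\varphi_c(x)\le s$ once $c\ge1/m$. Therefore $\varphi_c\to0$ almost surely, and dominated convergence provides a $c$ with $\|\varphi_c\|_1\le\eta$. Now put $t=f(x)-f^*(x)$ in $|t|\le\varphi_c(x)+c\,\psi_x(t)$ and integrate over $x$.
\end{proof}

\subsection{Stability of SVMs under perturbed outputs}

In the next lemma, one data point is changed arbitrarily and all other outputs are changed slightly. The case $\delta=0$ is the standard bound of \cite{BE02,SSSS10}, and the proof adds one term to their argument.

\begin{Lemma}\label{stab}
Let $H\in\{H_1,H_2\}$, $\lambda>0$ and $\varepsilon,\delta\ge0$. Let $(x_i,z_i)$ and $(x_i',z_i')$, $1\le i\le n$, be points of $\cX\times\R$ with $x_i=x_i'$ and $|z_i-z_i'|\le\delta$ for all $i\ge2$. Put
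\[
F(h)=\frac1n\sum_{i=1}^nL_\varepsilon(z_i,h(x_i)),\qquad
F'(h)=\frac1n\sum_{i=1}^nL_\varepsilon(z_i',h(x_i')),
\]
and let $w$ and $w'$ minimize $F+\lambda\|\cdot\|_H^2$ and $F'+\lambda\|\cdot\|_H^2$ over $H$. Then
\[
\|w-w'\|_\infty\le\frac{\kappa^2}{2\lambda n}+\kappa\sqrt{\frac{\delta}{2\lambda}} .
\]
\end{Lemma}

\begin{proof}
Write $J=F+\lambda\|\cdot\|_H^2$. Since $F$ is convex, for $0<s<1$ we have
\[
J(w)\le J\big((1-s)w+sw'\big)\le(1-s)J(w)+sJ(w')-\lambda s(1-s)\|w-w'\|_H^2 .
\]
Subtracting $J(w)$, dividing by $s$ and letting $s\to0$ gives $\lambda\|w-w'\|_H^2\le J(w')-J(w)$. Add the same inequality with the two data sets interchanged. The penalties cancel, and
\begin{equation}\label{basic}
2\lambda\|w-w'\|_H^2\le F(w')-F(w)+F'(w)-F'(w').
\end{equation}
Let $d=\|w-w'\|_\infty$. The index $i=1$ contributes at most $d/n$ to the right side, because $L_\varepsilon$ is $\frac12$-Lipschitz in its second argument. Each index $i\ge2$ contributes at most $\delta/n$, because $L_\varepsilon$ is $\frac12$-Lipschitz in its first argument. By \eqref{sup}, we get $d^2\le ad+b$ with $a=\kappa^2/(2\lambda n)$ and $b=\kappa^2\delta/(2\lambda)$. Hence $d\le a+\sqrt b$.
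\end{proof}

Inequality \eqref{basic} holds for any two data sets, and it also settles measurability. If the primed data tend to the unprimed data, then $w'$ stays bounded, as $\lambda\|w'\|_H^2\le F'(0)$. Moreover, $F'\to F$ uniformly on bounded subsets of $H$, as the kernel is continuous. So $w'\to w$. Consequently, $f_D(x)$ and $\tilde g_D(x)$ are continuous in $(D,x)$.

\subsection{Proof of Theorem \ref{main}}

Let $(X,Y)\sim\P$ be independent of $D$, and let $D'$ be the sample $D$ with $(X_1,Y_1)$ replaced by $(X,Y)$. We abbreviate
\[
f=f_D,\qquad g=\tilde g_D,\qquad f'=f_{D'},\qquad g'=\tilde g_{D'} .
\]
Expectations are taken over both $D$ and $(X,Y)$.

\medskip\noindent\textbf{Part 1: Replacing one observation.}
Lemma \ref{stab} with the loss $L_0$ and $\delta=0$ gives
\[
\|f-f'\|_\infty\le\alpha_n:=\frac{\kappa^2}{2\lambda_{1,n}n}.
\]
For $i\ge2$, the residuals $|Y_i-f(X_i)|$ and $|Y_i-f'(X_i)|$ therefore differ by at most $\alpha_n$. So Lemma \ref{stab} with the loss $L_\varepsilon$ and $\delta=\alpha_n$ gives
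\[
\|g-g'\|_\infty\le\beta_n:=\frac{\kappa^2}{2\lambda_{2,n}n}+\frac{\kappa^2}{2\sqrt{\lambda_{1,n}\lambda_{2,n}n}} .
\]
By \eqref{lambda}, $\alpha_n\to0$ and $\beta_n\to0$. The estimators do not depend on the order of the sample, and $D'$ has the same distribution as $D$. Hence, for every $i$,
\begin{equation}\label{swap}
\big(X_i,Y_i,f(X_i),g(X_i)\big)\quad\text{has the same distribution as}\quad\big(X,Y,f'(X),g'(X)\big).
\end{equation}

\medskip\noindent\textbf{Part 2: The first stage.}
Fix $u\in H_1$. The objective in \eqref{stage1} is no larger at $f$ than at $u$. Drop the penalty of $f$, take expectations and use \eqref{swap} to obtain
\[
\Ex|Y-f'(X)|\le\Ex|Y-u(X)|+2\lambda_{1,n}\|u\|_{H_1}^2 .
\]
Replacing $f'$ by $f$ on the left and $u(X)$ by $f^*(X)$ on the right yields
\[
\Ex\,\cE(f)\le\|u-f^*\|_1+2\lambda_{1,n}\|u\|_{H_1}^2+\alpha_n .
\]
The right side tends to $\|u-f^*\|_1$, which can be made arbitrarily small since $H_1$ is dense. Thus $\Ex\,\cE(f)\to0$. Taking expectations in Lemma \ref{cal}, where $\eta>0$ is arbitrary, we conclude that
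\begin{equation}\label{rho}
\rho_n:=\Ex\|f-f^*\|_1\to0 .
\end{equation}

\medskip\noindent\textbf{Part 3: The second stage.}
Fix $v\in H_2$. In the same way, \eqref{stage2} and \eqref{swap} give
\[
\Ex L_\varepsilon\big(|Y-f'(X)|,g'(X)\big)\le\Ex L_\varepsilon\big(|Y-f'(X)|,v(X)\big)+\lambda_{2,n}\|v\|_{H_2}^2 .
\]
Replace $f'$ by $f^*$ on both sides and $g'$ by $g$ on the left. Since $\Ex|f'(X)-f^*(X)|\le\alpha_n+\rho_n$ and $L_\varepsilon$ is $\frac12$-Lipschitz in each argument,
\[
\Ex\,\cR_\varepsilon(f^*,g)\le\cR_\varepsilon(f^*,v)+\lambda_{2,n}\|v\|_{H_2}^2+\alpha_n+\rho_n+\tfrac12\beta_n .
\]
The right side tends to $\cR_\varepsilon(f^*,v)$, which can be made arbitrarily close to $\cR_\varepsilon^*$. Indeed, $H_2$ is dense in $L_1(\P_\cX)$, the functional $\cR_\varepsilon(f^*,\cdot)$ is finite and Lipschitz on that space, and by \eqref{sandwich} it is infinite at non-integrable functions. Passing from $g$ to $g_D=\max\{g,0\}$ cannot increase the risk, because absolute residuals are nonnegative. Therefore
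\begin{equation}\label{delta}
\Delta_n:=\cR_\varepsilon(f^*,g_D)-\cR_\varepsilon^*\ge0\qquad\text{satisfies}\qquad\Ex\Delta_n\to0 .
\end{equation}

\medskip\noindent\textbf{Part 4: Conclusion.}
By \eqref{sandwich},
\[
\cR_0(f^*,g_D)-\Delta_n\le\cR_\varepsilon^*+\varepsilon\le\cR_0^*+\varepsilon,
\]
and by the Lipschitz property of $L_0$,
\[
\big|\cR_0(f^*,g_D)-\cR_0(f_D,g_D)\big|\le\tfrac12\|f_D-f^*\|_1 .
\]
Both $\|f_D-f^*\|_1$ and $\Delta_n$ are $o_\P(1)$ by \eqref{rho}, \eqref{delta} and Markov's inequality. This proves the theorem. \hfill$\square$

\end{document}
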